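# LatMads: a deterministic Mads instance with orthogonal directions of optimal angular resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Mads poll direction is an integer vector of length at most $N$, the ratio of the poll size to the mesh size. Rounding approximates any given direction within $O(1/N)$ but destroys orthogonality. The Householder construction of OrthoMads keeps orthogonality, but its worst-case error is at least of order $N^{-1/2}$. We show that in every fixed dimension $n\ge2$, any direction is within $O(1/N)$ of a normalized column of an exactly orthogonal integer basis with columns of length at most $N$. This order is optimal, and it is attainable with columns of equal length if and only if $n$ is even. The construction yields a deterministic Mads instance. When the iterates are bounded, its directions fill the sphere at the optimal rate, both on the standard mesh and on coarser meshes with polynomially growing $N$. On the standard mesh, its bases are also uniformly distributed in the orthogonal group. The constants grow rapidly with $n$.

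**Key words.** mesh adaptive direct search, orthogonal directions, Diophantine approximation, lattices, uniform distribution

**AMS subject classifications.** 90C56, 90C30, 11H55, 11J13

## 1. Introduction

We study direct search for the problem
$$\min_{x\in\Omega}f(x),\qquad \Omega\subset\mathbb R^n,\quad n\ge2,$$
in which $f$ and the test of membership in $\Omega$ are black boxes. Mesh adaptive direct search (Mads) [4] polls along integer vectors whose length is bounded by a number $N$ that grows as the mesh is refined.

The main theorem of Abramson, Audet, Dennis, and Le Digabel [1, Theorem 3.8] states that their deterministic method OrthoMads, whose poll directions are orthogonal, is a valid Mads instance. Its essential content is that the directions of the failed iterations are dense in the sphere.

That theorem gives no rate of density, and the construction behind it has two limitations. First, Householder columns have integer length, and such vectors miss a cap of radius $1/(2\sqrt N)$, although arbitrary mesh directions leave only gaps of order $1/N$. Second, the normalized bases are reflections, which form a null subset of the orthogonal group when $n\ge3$.

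Later methods give up either orthogonality or the mesh. QrMads, of Van Dyke and Asaki [17], distributes its directions more uniformly, but it is random and only nearly orthogonal. Rounding the columns of a real Householder matrix [6] also loses orthogonality. Adaptive direct search [5] abandons the mesh.

In number theory, Schmutz [16] and Kleinbock and Merrill [12] quantify approximation by rational points of the sphere. These points come from vectors of integer length, so they meet the same $N^{-1/2}$ barrier. Goswick, Kiss, Moussong, and Simányi [11] study the extension of an integer vector to an orthogonal basis in dimension three. For $n=2,4,8$, multiplication of complex numbers, quaternions, or octonions extends every integer vector, and so gives the order $1/N$. We know of no earlier result attaining this order in any other dimension.

We obtain the order $1/N$ with exact orthogonality in every dimension (Theorem 3.5). The idea is to choose an approximating vector whose squared length is a product of two integers of size $O(N)$. A congruence then keeps the denominators of the Gram–Schmidt process small. The resulting instance is called LatMads, since it is built by lattice reduction. Theorem 3.8 shows that, for bounded iterates, it is valid in the sense of [1]. The theorem adds a rate of density, optimal aiming at a prescribed direction, and, on sufficiently fine meshes including that of [1], uniform distribution of the bases.

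Section 2 recalls Mads and OrthoMads. Section 3 builds LatMads and ends with the main theorem. Section 4 proves lower bounds and compares iteration counts on an example, and section 5 discusses limitations.

**Notation.** The norm $\|\cdot\|$ is Euclidean, $\mathbb S$ is the unit sphere of $\mathbb R^n$, and $\nu=1/(n-1)$. We write $\bar x=x/\|x\|$, and $\bar H$ for the matrix $H$ with normalized columns. An *integer orthogonal basis* is a matrix in $\mathbb Z^{n\times n}$ with nonzero, pairwise orthogonal columns. An integer vector is *primitive* if its entries have greatest common divisor 1. The Haar probability measure on the orthogonal group $\mathrm O(n)$ is $\mu$. Constants depend only on $n$ unless a mesh schedule is specified only up to order.

## 2. The Mads algorithm and its OrthoMads instantiation

Start from $x_0\in\Omega$ with $f(x_0)$ finite. Iteration $k$ evaluates finitely many points of the mesh $V_k+\Delta_k^m\mathbb Z^n$, where $V_k$ is the set of points already visited. An optional *search* is followed by a *poll* of the points $x_k+\Delta^m_kd$, $d\in D_k$. If a feasible point better than $x_k$ is found, the iteration *succeeds*, that point becomes $x_{k+1}$, and the mesh index becomes $\ell_{k+1}=\ell_k-1$. Otherwise it *fails*, $x_{k+1}=x_k$, and $\ell_{k+1}=\ell_k+1$. Initially $\ell_0=0$.

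The poll and mesh sizes are
$$\Delta_k^p=2^{-\ell_k},\qquad \Delta_k^m=\Delta_k^p/N_{\ell_k}.$$
We allow any *schedule* $(N_\ell)$ such that $N_\ell=2^{-\ell}$ for $\ell\le0$, $N_{\ell+1}/N_\ell\in\{1,2\}$ for $\ell\ge0$, and $N_\ell\to\infty$ as $\ell\to\infty$. The *standard schedule* of [1] is $N_\ell=2^{|\ell|}$. Slower growth gives a coarser mesh for the same poll size.

Following [1, 3, 4], an instance is *valid* if it has four properties:

- **(V1)** The poll directions are integer vectors.
- **(V2)** Poll points lie within distance $\Delta_k^p$ of $x_k$; that is, $\|d\|\le N_{\ell_k}$ for $d\in D_k$.
- **(V3)** Limits of the normalized sets $\bar D_k$ are positive spanning sets.
- **(V4)** The normalized directions of the failed iterations are dense in $\mathbb S$.

Call iteration $k$ a *record* iteration if $\ell_k=\max_{j\le k}\ell_j$, and a *free* iteration otherwise.

Suppose that the iterates are bounded. If $\ell_k$ were bounded above, they would lie in a finite subset of $x_0+\delta\mathbb Z^n$ for some $\delta>0$. Only finitely many iterations could then succeed, forcing $\ell_k\to\infty$, a contradiction. Hence, for each $\ell\ge0$, there is exactly one failed record iteration with mesh index $\ell$. Denote it by $k(\ell)$. We measure (V4) by the covering radius
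$$\rho_K=\max_{w\in\mathbb S}\ \min\{\|\bar d-w\|:\ d\in D_{k(\ell)},\ 0\le\ell<K\}.$$

OrthoMads takes $D_k=[H\ \ {-H}]$, where $H=\|q\|^2I-2qq^T$ and $q\in\mathbb Z^n$ is obtained by scaling and rounding a centered Halton point. Every column has the integer length $\|q\|^2$.

## 3. The LatMads instantiation of Mads

The construction has three steps. A target direction is first replaced by a nearby integer vector whose squared length has a special form (section 3.1). This vector is completed to an integer orthogonal basis (section 3.2). Targets and rotations are then arranged so that the bases are well spread (section 3.3). Section 3.4 assembles the algorithm. All ties are broken by a fixed rule.

A lattice is *self-dual* if its inner products are integers and its covolume is 1. We use four known facts.

- **(L1)** A lattice of rank $d$ and covolume $V$ has a nonzero vector of squared length at most $dV^{2/d}$ (Minkowski).
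- **(L2)** If a subspace $U$ is spanned by vectors of a lattice $L$, then the projection of $L$ onto $U^\perp$ is a lattice of covolume $\operatorname{covol}(L)/\operatorname{covol}(L\cap U)$.
- **(L3)** Every point in the span of a self-dual lattice of rank $d$ is within $d/2$ of the lattice. This is a case of Banaszczyk's theorem [7] that the covering radius times the length of a shortest nonzero dual vector is at most $d/2$.
- **(L4)** There are finitely many isometry classes of self-dual Euclidean lattices of each rank (Hermite; see [9]).

### 3.1. The adjusted direction

Set $A=(6n)^{n/2}$ and $B=12A^2$. The first lemma is known. It is the Dirichlet theorem on spheres of [12, Theorem 4.1], made explicit in [10, 15] through small zeros of quadratic forms. We include a proof along those lines, using Cassels' descent [8], because it supplies the procedure we need.

**Lemma 3.1.** *For $w\in\mathbb S$ and $Y\ge1$, there is a primitive $p\in\mathbb Z^n$ of integer length $q\le BY$ with $\|p/q-w\|^2\le1/(4qY)$.*

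*Proof.* Let $T=12AY$. For $\xi=(p,q)\in\mathbb R^{n+1}$, let $p_\perp$ be the component of $p$ orthogonal to $w$, and put
$$\alpha=(q+w^Tp)/T,\qquad\beta=T(q-w^Tp),\qquad|\xi|^2=\|p_\perp\|^2+(\alpha^2+\beta^2)/2 .$$
With $T$ replaced by 1, this would be the usual norm. The rescaling of $(\alpha,\beta)$ has determinant 1, so $\mathbb Z^{n+1}$ has covolume 1 for $|\cdot|$. The bilinear form
$$\Phi(\xi,\xi')=p^Tp'-qq'=p_\perp^Tp'_\perp-(\alpha\beta'+\alpha'\beta)/2$$
satisfies $|\Phi(\xi,\xi')|\le|\xi||\xi'|$.

Suppose that $\xi$ is a primitive integer vector with $\Phi(\xi,\xi)=0$ and $|\xi|>A$. By (L1) and (L2), there are $\eta\in\mathbb Z^{n+1}\setminus\mathbb R\xi$ and $\lambda\in\mathbb R$ such that $\zeta=\eta-\lambda\xi$ satisfies $|\zeta|^2\le n|\xi|^{-2/n}<1/6$. Define
$$\xi'=\Phi(\eta,\eta)\xi-2\Phi(\xi,\eta)\eta=\Phi(\zeta,\zeta)\xi-2\Phi(\xi,\zeta)\zeta .$$
The first expression shows that $\xi'$ is an integer vector with $\Phi(\xi',\xi')=0$. The second gives $|\xi'|\le3|\zeta|^2|\xi|<|\xi|/2$. If $\xi'$ were zero, $\Phi$ would vanish on the plane spanned by $\xi$ and $\eta$. This is impossible, because that plane contains a nonzero vector with $q=0$.

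Start from $\xi=(e_1,1)$ and repeat this step, each time dividing by the greatest common divisor of the entries. We reach a primitive zero $(p,q)$ with $|\xi|\le A$, and may take $q>0$. Then $\|p\|=q$, so $p$ is primitive and $\alpha,\beta\ge0$. Finally,
$$q\le T(\alpha+\beta)/2\le AT=BY,\qquad \|p/q-w\|^2=\frac{2\beta}{qT}\le\frac{2\sqrt2A}{qT}\le\frac1{4qY}.\qquad\square$$

The error in Lemma 3.1 is $O(1/Y)$ when $q$ is of order $Y$, but it may be of order $Y^{-1/2}$ when $q$ is small. The next result removes this loss by allowing the squared length to be a sum or a difference of two squares.

**Proposition 3.2.** *For $w\in\mathbb S$, $Y\ge1$, and $\sigma\in\{-1,1\}$, there are a nonzero $v\in\mathbb Z^n$ and integers $y\ge1$, $z\ge0$ such that*
$$\|v\|^2=y^2+\sigma z^2,\qquad\max\{y,\|v\|\}\le BY,\qquad\|\bar v-w\|\le2n/Y .$$

*Proof.* Take $p$ and $q$ from Lemma 3.1. If $q\ge Y/n^2$, then $v=p$, $y=q$, $z=0$ satisfy the claim. Assume from now on that $\theta:=\sqrt{Y/q}>n\ge2$.

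Let $u=p/q$, let $\pi$ be the orthogonal projection onto $u^\perp$, and let $\tau=\pi w/(u^Tw)$. We have $u^Tw=1-\|u-w\|^2/2\ge7/8$ and $\|\pi w\|\le\|u-w\|$. Thus $w$ is the normalization of $u+\tau$, and $\|\tau\|^2\le1/(3qY)$. Equivalently,
$$Y\|\tau\|\le\theta/\sqrt3. \tag{1}$$

We first choose the component of $v$ orthogonal to $u$. Since $p$ is primitive, the lattice $L=\{x\in\mathbb Z^n:\ p^Tx\equiv0\pmod q\}$ has index $q$ in $\mathbb Z^n$, and $L\cap\mathbb Rp=\mathbb Zp$. By (L2), $\pi L$ has covolume 1. For $x,x'\in L$,
$$(\pi x)^T(\pi x')=x^Tx'-(p^Tx)(p^Tx')/q^2\in\mathbb Z,$$
so $\pi L$ is self-dual. The integer solutions of $p^Tr\equiv\sigma\pmod q$ form a coset of $L$. By (L3), one of them satisfies
$$\|\pi r-Y\tau\|\le n/2. \tag{2}$$
In particular, $\|\pi r\|^2\le(1/\sqrt3+1/2)^2\theta^2\le2\theta^2$.

We next move along $p$. For $s\in\mathbb Z$, put
$$v_s=r+sp,\qquad t_s=u^Tv_s=t_0+sq,\qquad y_s=t_s-\sigma/q .$$
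The congruence makes $y_s$ an integer. Since $\|v_s\|^2=\|\pi r\|^2+t_s^2$,
$$\sigma(\|v_s\|^2-y_s^2)=g(t_s),\qquad\text{where }\ g(t)=2t/q+\sigma(\|\pi r\|^2-q^{-2}).$$
Therefore $g(t_s)=g(t_0)+2s$ runs through all integers of one parity. Moreover, $0\le g(Y)\le4\theta^2$.

Let $z$ be the least integer of that parity with $z\ge\sqrt{g(Y)}$. Then $z<\sqrt{g(Y)}+2$, so $0\le z^2-g(Y)\le8\theta+4\le10\theta$. Choose $s$ with $g(t_s)=z^2$, and write $v,t,y$ for $v_s,t_s,y_s$. Then $\|v\|^2=y^2+\sigma z^2$ and
$$0\le t-Y=\frac q2\,(z^2-g(Y))\le\frac{5Y}\theta. \tag{3}$$
Since $Y>4$ and $2<\theta\le Y$, this gives $v\ne0$, $y\ge1$, and $\max\{y,\|v\|\}\le t+\sqrt2\,\theta\le5Y\le BY$.

By (1), (2), and (3),
$$\Big\|\frac vt-(u+\tau)\Big\|\le\frac{\|\pi r-Y\tau\|+(t-Y)\|\tau\|}{t}\le\frac{n/2+3}{Y}\le\frac{2n}Y .$$
Both $v/t$ and $u+\tau$ have length at least 1. On such vectors, normalization is the projection onto the unit ball, which does not increase distances. $\square$

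### 3.2. Construction of an orthogonal integer basis

When $\sigma=-1$, the squared length of $v$ factors as $(y-z)(y+z)$. Such a factorization controls an entire basis.

**Proposition 3.3.** *Let $v\in\mathbb Z^n$ satisfy $\|v\|^2=ab$, where $a$ and $b$ are positive integers not exceeding $X$. There is an integer orthogonal basis $h_1,\dots,h_n$ with $\bar h_1=\bar v$ and $\|h_j\|\le(n-1)!\,X$ for all $j$.*

*Proof.* If $\gamma$ is the greatest common divisor of the entries of $v$, then $\gamma^2$ divides $ab$. Hence $ab/\gamma^2$ is the product of a divisor of $a$ and a divisor of $b$. We may therefore assume that $v$ is primitive. The lattice
$$L=\{x\in\mathbb Z^n:\ v^Tx\equiv0\pmod a\}$$
then contains $v$ and has covolume $a$.

Put $u_1=h_1=v$. For $1\le j<n$, as in Korkine–Zolotarev reduction, choose $u_{j+1}\in L$ whose projection $u^*_{j+1}$ orthogonal to $U_j=\operatorname{span}(u_1,\dots,u_j)$ is nonzero and shortest. A shortest vector is not a proper multiple of another lattice vector, so by induction $u_1,\dots,u_j$ is a basis of $L\cap U_j$.

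The first row of the Gram matrix of $u_1,\dots,u_j$ is divisible by $a$. Its determinant is thus $a\,a_j$ for a positive integer $a_j$, with $a_1=b$. It follows that $\|u^*_{j+1}\|^2=a_{j+1}/a_j$. By (L2), the projection of $L$ onto $U_j^\perp$ has rank $d=n-j$ and squared covolume $a/a_j$. Now (L1) gives
$$a_{j+1}\le d\,a^{1/d}a_j^{1-1/d}\le(n-j)\max\{a,a_j\}.$$
Hence every $a_j$ is at most $(n-1)!\,X$.

Write $u^*_{j+1}=u_{j+1}-\sum_{i\le j}\lambda_iu_i$. The coefficients solve
$$\sum_{i\le j}(u_m^Tu_i)\lambda_i=u_m^Tu_{j+1},\qquad m=1,\dots,j.$$
Dividing the first equation by $a$ leaves an integer system of determinant $a_j$. By Cramer's rule, each $a_j\lambda_i$ is an integer. Thus $h_{j+1}=a_ju^*_{j+1}$ is an integer vector orthogonal to $U_j$, and $\|h_{j+1}\|^2=a_ja_{j+1}$. $\square$

For example, $v=(9,5,2)^T$ with $a=10$ and $b=11$ gives, up to signs, $h_2=(-5,7,5)^T$ and $h_3=(1,-5,8)^T$. The three squared lengths are $10\cdot11$, $11\cdot9$, and $9\cdot10$.

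In even dimension, the choice $\sigma=1$ leads to columns of equal length. The lattice $L$ in the next proof is a form of Kneser's neighbor construction [13].

**Proposition 3.4.** *For each even $n$ there is a constant $c_n$ with the following property. If $v\in\mathbb Z^n$ is nonzero and $\|v\|^2=y^2+z^2$ with $y,z\in\mathbb Z$, then, for some positive integer $c\le c_n$, the vector $cv$ is the first column of an integer orthogonal basis with columns of equal length.*

*Proof.* Let $m=\|v\|^2$, and take duals with respect to $\langle x,x'\rangle=x^Tx'/m$. Let $J$ be block diagonal with $n/2$ blocks $\left[\begin{smallmatrix}y&-z\\z&y\end{smallmatrix}\right]$. Its columns are orthonormal for this inner product, so $M=J\mathbb Z^n$ equals its dual $M^*$. The lattice $\Lambda=\mathbb Zv+m\mathbb Z^n$ has integer inner products, so $\Lambda\subset\Lambda^*$. Define
$$L=\Lambda+(M\cap\Lambda^*)\subset\mathbb Z^n .$$
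Then $L^*=\Lambda^*\cap(M+\Lambda)=(\Lambda^*\cap M)+\Lambda=L$. Since $v\in L$ and $\langle v,v\rangle=1$, the lattice $L$ is the orthogonal sum of $\mathbb Zv$ and a self-dual lattice $L'$ of rank $n-1$.

Either $Je_1=v$, or the rational reflection along $Je_1-v$ maps $Je_1$ to $v$. The remaining columns of $J$, reflected if necessary, form an orthonormal basis of the rational span of $L'$. After clearing denominators, we find that for some positive integer $c$ the lattice $L'$ contains $n-1$ orthogonal vectors $x$ with $\langle x,x\rangle=c^2$.

The least such $c$ depends only on the isometry class of $L'$, so (L4) bounds it by a constant $c_n$. These vectors, which can be found by enumeration, complete $cv$ to the required basis. $\square$

**Theorem 3.5.** *For each $n\ge2$ there is a constant $C_n\ge1$ such that, for every $w\in\mathbb S$ and every real $N\ge1$, the above procedures give an integer orthogonal basis $F=F(w,N)$ with columns of length at most $N$ and*
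$$\|\bar Fe_1-w\|\le C_n/N .$$
*If $n$ is even, the columns have equal length. If $n$ is odd, one may take $C_n=48\,n!\,(6n)^n$.*

*Proof.* Let $E=2(n-1)!\,B$ for odd $n$, let $E=c_nB$ for even $n$, and put $C_n=2nE$. If $N<E$, take $F=I$. Otherwise, apply Proposition 3.2 with $Y=N/E$, so that the error is at most $C_n/N$.

For odd $n$, use $\sigma=-1$. Then $0\le z<y$, and Proposition 3.3 applies with $a=y-z$, $b=y+z$, and $X=2BY$. For even $n$, use $\sigma=1$ and Proposition 3.4. In both cases the columns have length at most $EY=N$. $\square$

### 3.3. The sequence of bases

Theorem 3.5 controls the direction of one column. To spread the others, we multiply on the left by rational orthogonal matrices.

**Lemma 3.6.** *There are a constant $\kappa$ and, for each $i\ge0$, a list $R_{i,1},\dots,R_{i,2^i}$ of rational orthogonal matrices, with $R_{0,1}=I$, such that:*

*(a) every $w\in\mathbb S$ is within $\kappa2^{-i\nu}$ of some $R_{i,s}e_1$;*

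*(b) for every continuous $\varphi$ on $\mathrm O(n)$, we have $2^{-i}\sum_s\varphi(R_{i,s}Q)\to\int\varphi\,d\mu$ as $i\to\infty$, uniformly in $Q\in\mathrm O(n)$.*

*Proof.* There is a constant $\kappa'$ such that, for every $P\ge1$, the sphere has a partition into $P$ cells of equal area and diameter at most $\kappa'P^{-\nu}$ [14]. (Equal-area partitions were used for polling in [17].) Fix an integer $\kappa\ge\max\{2,2\kappa'\}$. Then (a) holds for $i=0$.

For $i\ge1$, take $P=2^i$. Draw independent matrices $R_s$ from $\mu$ conditioned on $R_se_1$ lying in cell $s$. The average of their laws is $\mu$. For a monomial $\varphi$ in the matrix entries, the error $2^{-i}\sum_s\varphi(R_s)-\int\varphi\,d\mu$ therefore has mean zero and variance at most $2^{-i}$. So for some outcome, the squared errors of the monomials of degree at most $i$ sum to at most $(i+1)^{n^2}2^{-i}$.

Rational matrices are dense in $\mathrm O(n)$, because every orthogonal matrix is a product of reflections. Hence some rational list satisfies (a) and twice this error bound. Take the first such list in a fixed enumeration, so that no randomness remains.

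The Stone–Weierstrass theorem gives (b) for each $Q$. The convergence is uniform because the averages are equicontinuous in $Q$ and $\mathrm O(n)$ is compact. $\square$

Let $T_i$ be the least common denominator of all entries in list $i$, so that $T_0=1$. For $j\ge0$, *block* $j$ consists of the $2^j$ indices $\ell$ with $2^j-1\le\ell\le2^{j+1}-2$. Put $N^{(j)}=N_{2^j-1}$, and let $i=i(j)$ be the largest integer $i\in[0,j/2]$ such that
$$T_i\le\max\{1,\ 2^{-j\nu}N^{(j)}\}. \tag{4}$$

Let $r=\kappa2^{-i\nu}$ and $P=2^{j-i}$. The cap $\{w\in\mathbb S:\|w-e_1\|\le r\}$ lies in the image of $[-2r,2r]^{n-1}$ under the 1-Lipschitz map $x\mapsto(\cos\|x\|,\ \bar x\sin\|x\|)$. Divide this cube into $\lfloor P^\nu\rfloor^{n-1}$ equal cubes, and let $\omega_1,\dots,\omega_P$ be the images of their centers, with repetitions if needed. Every point of the cap is within $4\kappa\sqrt n\,2^{-j\nu}$ of some $\omega_t$.

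The bases $G_\ell$ of block $j$ are the $2^j$ matrices
$$T_i\,R_{i,s}\,F(\omega_t,\ N^{(j)}/T_i),\qquad1\le t\le P,\quad1\le s\le2^i, \tag{5}$$
listed with $s$ varying fastest. By (4), $N^{(j)}/T_i\ge1$. Each $G_\ell$ is an integer orthogonal basis with columns of length at most $N^{(j)}\le N_\ell$, and the lengths are equal when $n$ is even.

**Proposition 3.7.** *(a) There is a constant $C$ such that, for every $w\in\mathbb S$ and $j\ge0$, some $\ell$ in block $j$ satisfies $\|\bar G_\ell e_1-w\|\le C(2^{-j\nu}+1/N^{(j)})$.*

*(b) If $N_\ell/\ell^\nu\to\infty$, then $K^{-1}\sum_{\ell<K}\varphi(\bar G_\ell)\to\int\varphi\,d\mu$ for every continuous $\varphi$ on $\mathrm O(n)$.*

*Proof.* (a) By Lemma 3.6(a), some $R_{i,s}^Tw$ lies in the cap. Choose $\omega_t$ nearest to it. By Theorem 3.5, the normalized first column of (5) is within
$$4\kappa\sqrt n\,2^{-j\nu}+C_nT_i/N^{(j)}$$
of $w$. Now apply (4).

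(b) The hypothesis makes the right side of (4) tend to infinity, so $i(j)\to\infty$. For fixed $j$ and $t$, the normalized matrices (5) form a consecutive group $R_{i,1}Q,\dots,R_{i,2^i}Q$ with a common $Q\in\mathrm O(n)$. By Lemma 3.6(b), the averages of $\varphi$ over these groups tend to $\int\varphi\,d\mu$. The first $K$ bases consist of complete groups and at most $\sqrt K$ further terms, because $i(j)\le j/2$. $\square$

### 3.4. The LatMads algorithm

As in [1], the basis of a record iteration is determined by its mesh index. At a free iteration, the poll may be aimed at any target, such as the last successful direction or a descent direction of a model.

> **[0] Initialization.** Choose $x_0\in\Omega$ and a schedule. Set $\ell_0=0$.
>
> **[1] Iteration $k$.**
>
> *Search* (optional). Evaluate finitely many mesh points.
>
> *Poll* (optional after a successful search).
> - At a record iteration, take the basis $G_{\ell_k}$.
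> - At a free iteration, choose a target $w_k\in\mathbb S$ and take $F(w_k,N_{\ell_k})$.
> - Multiply each column $h$ by $\lfloor N_{\ell_k}/\|h\|\rfloor$ to obtain $H_k$.
> - Poll along $D_k=[H_k\ \ {-H_k}]$.
>
> **[2] Updates.** Set $x_{k+1}$ and $\ell_{k+1}$ as in section 2, and return to [1].

The algorithm is deterministic whenever the search and the targets are. We can now state the main result.

**Theorem 3.8.** *Let $n\ge2$, fix any schedule and any rule for the targets, and suppose that the iterates are bounded. Then LatMads is a valid Mads instance. Each $H_k$ is exactly orthogonal, with column lengths in $(N_{\ell_k}/2,\,N_{\ell_k}]$ that are equal when $n$ is even. Moreover:*

*(i) There is a constant $C'_n$ such that, for all $K\ge1$,*
$$\rho_K\le C_n'\Big(K^{-1/(n-1)}+\frac1{N_{\lfloor K/4\rfloor}}\Big).$$

*(ii) At every free iteration, $\|\bar H_ke_1-w_k\|\le C_n\,\Delta_k^m/\Delta_k^p$.*

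*(iii) If $N_\ell/\ell^{1/(n-1)}\to\infty$, as it does for the standard schedule, then $(\bar H_{k(\ell)})_{\ell\ge0}$ is uniformly distributed in $\mathrm O(n)$. In particular, each of the $2n$ normalized poll directions is uniformly distributed on $\mathbb S$ along these failed iterations.*

*Proof.* The final scaling preserves normalized columns, orthogonality, and equality of lengths. The range of lengths follows from $x/2<\lfloor x\rfloor\le x$ for $x\ge1$. Thus (ii) is Theorem 3.5. Since $\bar H_{k(\ell)}=\bar G_\ell$, (iii) is Proposition 3.7(b).

For (i), let $j$ be the largest integer with $2^{j+1}-1\le K$. Block $j$ is contained in $\{0,\dots,K-1\}$, and $2^j>K/4$. Hence $N^{(j)}\ge N_{\lfloor K/4\rfloor}$, and Proposition 3.7(a) applies.

It remains to check validity.

- (V1) and (V2) hold by construction.
- (V3) holds because every limit of the $\bar D_k$ has the form $[Q\ \ {-Q}]$ with $Q\in\mathrm O(n)$.
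- (V4) follows from (i), because $N_\ell\to\infty$. $\square$

## 4. Worst-case comparisons

We compare LatMads with arbitrary polls, and with polls whose directions have integer length. The latter class contains OrthoMads for every choice of its Householder vector, as well as all products of integer Householder matrices.

When $n$ is odd, this class also contains every integer orthogonal basis with columns of equal length. Indeed, $H^TH=mI$ gives $m^n=(\det H)^2$, so $m$ is a square [11, Proposition 1.3].

**Lemma 4.1.** *If $d\in\mathbb Z^n\setminus\mathbb Re_1$ and $\|d\|\le N$, then $\operatorname{dist}(\bar d,\mathbb Re_1)\ge1/N$. If $\|d\|$ is an integer, this distance is at least $N^{-1/2}$.*

*Proof.* The squared distance is $(\|d\|^2-d_1^2)/\|d\|^2$, and the numerator is at least 1. If $\|d\|$ is an integer, then $|d_1|\le\|d\|-1$, so the numerator is at least $2\|d\|-1\ge\|d\|$. $\square$

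**Proposition 4.2.** *(a) For every $N\ge1$, some $w\in\mathbb S$ satisfies $\|\bar d-w\|\ge1/(2N)$ for all nonzero $d\in\mathbb Z^n$ with $\|d\|\le N$.*

*(b) There is a constant $c>0$ such that every run with bounded iterates, satisfying (V1) and (V2) with at most $2n$ directions per poll, has $\rho_K\ge c\,(K^{-\nu}+1/N_{K-1})$.*

*For directions of integer length, both statements hold with $N$ and $N_{K-1}$ replaced by their square roots.*

*Proof.* For (a), take $w$ at distance $1/(2N)$ from $\mathbb Re_1$, or at distance $1/(2\sqrt N)$ in the case of integer length, and apply Lemma 4.1. This also gives the second term in (b). For the first term, $2nK$ caps of radius $\rho_K$ cover $\mathbb S$, and each has area $O(\rho_K^{n-1})$. $\square$

Thus Theorem 3.5 and Theorem 3.8(ii) have the optimal order, even among nonorthogonal polls. In odd dimension, unequal lengths are necessary to reach that order.

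Theorem 3.8(i) is also optimal for the schedules in Table 1. For $0<s<2\nu$, its rate is strictly better than that of any Householder poll on the same mesh.

**Table 1.** *Orders of approximation for fixed $n$, with $\nu=1/(n-1)$ and at most $2n$ directions per poll.*

| | Lower bound, any poll | Lower bound, integer length | LatMads |
|---|---|---|---|
| Error to the worst target | $N^{-1}$ | $N^{-1/2}$ | $N^{-1}$ |
| $\rho_K$ with $N_\ell\asymp\ell^s$, $s>0$ | $K^{-\min\{\nu,s\}}$ | $K^{-\min\{\nu,s/2\}}$ | $K^{-\min\{\nu,s\}}$ |
| $\rho_K$ with the standard schedule | $K^{-\nu}$ | $K^{-\nu}$ | $K^{-\nu}$ |

On the standard mesh, the finer resolution matters when the poll is aimed. Let $w=(\sqrt{1-\varepsilon^{2/3}},\ \varepsilon^{1/3},0,\dots,0)^T$, and consider the thin corridor
$$\Omega=\{x:\ |w^Tx|\le1,\ \operatorname{dist}(x,\mathbb Rw)\le\varepsilon\},\qquad f(x)=-w^Tx,\qquad x_0=0 .$$
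In the next result, both methods may use full knowledge of the corridor to choose their directions.

**Proposition 4.3.** *Use the standard schedule and no search, and let $\varepsilon>0$ be sufficiently small in terms of $n$. To reach $f\le-1/2$:*

*(a) every poll rule satisfying (V1) and (V2) with directions of integer length needs at least $\varepsilon^{-2/3}/6$ iterations;*

*(b) LatMads, with $w_k$ pointing from $x_k$ to $(w^Tx_k+\sqrt\varepsilon)\,w$, needs $O(\varepsilon^{-1/2})$ iterations.*

*Proof.* A successful step $\delta$, of length $t$, satisfies $\operatorname{dist}(\delta,\mathbb Rw)\le2\varepsilon$ and $t\le3$.

(a) If $\delta\in\mathbb Re_1$, then $t\le2\varepsilon^{2/3}$. Otherwise,
$$0<\operatorname{dist}(\delta,\mathbb Re_1)\le2\varepsilon+\varepsilon^{1/3}t<1.$$
So $\delta$ is not an integer vector, which implies $\ell_k>0$ and $N_{\ell_k}=1/\Delta^p_k\le1/t$. Lemma 4.1 now gives $t^{3/2}\le2\varepsilon+\varepsilon^{1/3}t$, whence $t<3\varepsilon^{2/3}$. Thus no iteration decreases $f$ by more than $3\varepsilon^{2/3}$.

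(b) Let $x\in\Omega$ with $-1/2<f(x)\le0$, and let $\varepsilon\le\lambda\le\sqrt\varepsilon$. Let $u$ be the unit vector from $x$ to $x'=(w^Tx+\lambda)w$. We claim that
$$\|d-u\|\le\frac{\varepsilon}{2\lambda},\quad0<t\le\lambda\quad\Longrightarrow\quad x+td\in\Omega,\quad f(x+td)<f(x). \tag{6}$$
Indeed, $t'=\|x'-x\|$ lies in $[\lambda,\sqrt2\lambda]$. Hence $x+t'd$ is within $\varepsilon/\sqrt2$ of $x'$, so it is feasible and better than $x$. Convexity gives (6).

Let $\ell^*$ be the least integer with $C_n2^{-\ell^*}\le\sqrt\varepsilon/2$. By Theorem 3.8(ii) and (6) with $\lambda=\sqrt\varepsilon$, every free iteration with $\ell_k\ge\ell^*$ succeeds. Any success with $\ell_k\le\ell^*$ has $t>\sqrt\varepsilon/(8C_n)$ and decreases $f$ by at least $t-2\varepsilon$. There are therefore $O(\varepsilon^{-1/2})$ such successes.

The index can pass from $\ell^*$ to $\ell^*+1$ only at the failed record iteration $k(\ell^*)$, hence only once. Record iterations then continue at a fixed incumbent until one succeeds. Apply Proposition 3.7(a) to the first block lying entirely above $\max\{\ell^*,\log_2(1/\varepsilon)\}$, together with (6) for $\lambda=\varepsilon$. This shows that a success occurs at an index $O(\log(1/\varepsilon))$. Successful free iterations then bring the index back to $\ell^*$.

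The total number of successes is thus $O(\varepsilon^{-1/2})$. The number of failures equals the number of successes plus the final mesh index, which is at most $O(\log(1/\varepsilon))$. $\square$

## 5. Discussion

In every fixed dimension, exact orthogonality costs only a constant factor in angular resolution. On the standard mesh, it is also compatible with determinism and uniform distribution, so the trade-off described in [17] is not inherent to Mads. In odd dimension, the price is that the poll steps differ in length, by a factor smaller than two.

The error $O(1/N)$ concerns one prescribed direction in each basis, not a whole prescribed basis. As in [1], density is established over the failed iterations taken together. The stationarity results of [4] require density along a convergent subsequence of them, which holds, for example, when $(x_{k(\ell)})$ converges. Guarantees at every refined point need a further device, such as the covering step of [2].

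The results are theoretical, and no numerical tests are reported. The constant $C_n$ is very large, the constant $c_n$ comes from a finiteness argument, and the construction uses exact lattice computations and enumeration. We do not know whether Theorem 3.5 holds with $C_n$ polynomial in $n$.

## References

[1] M. A. Abramson, C. Audet, J. E. Dennis, Jr., and S. Le Digabel, *OrthoMADS: A deterministic MADS instance with orthogonal directions*, SIAM J. Optim., 20 (2009), pp. 948–966.

[2] C. Audet, P.-Y. Bouchet, and L. Bourdin, *Convergence towards a local minimum by direct search methods with a covering step*, arXiv:2401.07097.

[3] C. Audet, A. L. Custódio, and J. E. Dennis, Jr., *Erratum: Mesh adaptive direct search algorithms for constrained optimization*, SIAM J. Optim., 18 (2008), pp. 1501–1503.

[4] C. Audet and J. E. Dennis, Jr., *Mesh adaptive direct search algorithms for constrained optimization*, SIAM J. Optim., 17 (2006), pp. 188–217.

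[5] C. Audet, T. Denorme, Y. Diouane, S. Le Digabel, and C. Tribes, *Adaptive direct search for blackbox optimization*, arXiv:2507.23054.

[6] C. Audet and W. Hare, *Derivative-Free and Blackbox Optimization*, Springer, 2017.

[7] W. Banaszczyk, *New bounds in some transference theorems in the geometry of numbers*, Math. Ann., 296 (1993), pp. 625–635.

[8] J. W. S. Cassels, *Bounds for the least solutions of homogeneous quadratic equations*, Proc. Cambridge Philos. Soc., 51 (1955), pp. 262–264.

[9] J. W. S. Cassels, *Rational Quadratic Forms*, Academic Press, 1978.

[10] É. Gaudron, *Adelic approximation on spheres*, arXiv:2403.11714.

[11] L. M. Goswick, E. W. Kiss, G. Moussong, and N. Simányi, *Sums of squares and orthogonal integral vectors*, J. Number Theory, 132 (2012), pp. 37–53.

[12] D. Kleinbock and K. Merrill, *Rational approximation on spheres*, Israel J. Math., 209 (2015), pp. 293–322.

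[13] M. Kneser, *Klassenzahlen definiter quadratischer Formen*, Arch. Math., 8 (1957), pp. 241–250.

[14] P. Leopardi, *Diameter bounds for equal area partitions of the unit sphere*, Electron. Trans. Numer. Anal., 35 (2009), pp. 1–16.

[15] N. Moshchevitin, *Eine Bemerkung über positiv definite quadratische Formen und rationale Punkte*, arXiv:1510.06214.

[16] E. Schmutz, *Rational points on the unit sphere*, Cent. Eur. J. Math., 6 (2008), pp. 482–487.

[17] B. Van Dyke and T. J. Asaki, *Using QR decomposition to obtain a new instance of mesh adaptive direct search with uniformly distributed polling directions*, J. Optim. Theory Appl., 159 (2013), pp. 805–821.
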